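# The Capacity Region of Linear Deterministic Interference Relay Channels in Characteristic Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the capacity region of the linear deterministic interference relay channel with two source–destination pairs and one full-duplex relay, for arbitrary transfer matrices over any finite field of characteristic two. The relay may be strictly causal, instantaneous or noncausal. The region is given by a linear program of fixed size whose data are ranks. It is achieved by Han–Kobayashi coding together with a binary linear filter at the relay. The assumption on the characteristic is necessary: over every finite field of odd order, we give a channel for which the formula fails and a quadratic relay beats all linear relays. The same formula also gives the degrees-of-freedom region of the complex Gaussian multi-antenna interference relay channel, for arbitrary cross and relay matrices and almost all direct matrices.

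## I. Introduction

Deterministic models account for several of the known exact results on interference and on relaying. Han–Kobayashi coding [1], [2] achieves the capacity region of the injective deterministic interference channel of El Gamal and Costa [3]. Kim [4] solved the relay channel with a noiseless relay link when the relay's observation is a function of the input and the destination's observation. Avestimehr, Diggavi and Tse [5] solved all linear deterministic networks with a single flow. Kang, Lee, Chung and Suh [6] joined Han–Kobayashi coding with noisy network coding [7] and obtained a common generalization of [3] and [4] for the interference relay channel (IRC). Their capacity theorem allows nonlinear channels, but it restricts the relay in two ways. The relay must use one noiseless link heard by both destinations, and each destination must be able to compute the relay's observation once it has decoded its own message.

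Other results on the IRC also restrict the channel. Constant-gap characterizations of Gaussian IRCs are known for a weak out-of-band relay [8] and for a relay that hears only one source [9]. Symmetric channels are treated in [10]–[13], largely through the shift-matrix version of the linear deterministic model. For an instantaneous relay, the degrees of freedom (DoF) were studied in [14], [15]; the converse in [15] covers arbitrary relays only for some antenna numbers. A central obstacle is noted in [9]: when the relay hears both sources, the interference at a destination is no longer independent of the desired input. To our knowledge, the capacity region of the linear deterministic IRC has been open even for shift matrices with eight arbitrary link strengths.

We solve the linear deterministic IRC in characteristic two, with no condition on the matrices. The scheme specifies the relay through parity checks between what it hears and what it sends, drawn at random from four subspaces determined by the channel. The converse extracts the four corresponding numbers of checks from an arbitrary nonlinear code. The two bounds differ only in the range of one scalar, which is the prime field in the inner bound and $\{0,1\}$ in the outer bound. They therefore meet in characteristic two. In every odd characteristic, we show that capacity can lie strictly between them. For complex Gaussian channels, the same bounds give the DoF region for almost all direct matrices and supply the converse left open in [15].

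Several ingredients have precedents. Neutralizing interference with a causal relay appears in [12]. One of our two genies adapts the resampling argument of Telatar and Tse [16]. Lemma 1 is an asymptotic case of the formula for noncommutative rank [17], proved by a counting argument like that of [5]. Linear codes are known to be insufficient in larger networks [18], including two-unicast networks [19]. The benefit of coding over a subfield appears in asymmetric complex signaling [20] and in Sun's work on distributed computation [21], where a cross-ratio plays a role similar to that of our scalar.

Section II defines the model, and Section III states the capacity theorem. Odd characteristic is treated in Section IV and the Gaussian channel in Section V. The longer proofs are in the Appendix.

## II. Model

Let $\mathbb F=\mathbb F_q$ have characteristic $p$. Logarithms are to base $q$, except for Gaussian channels, where any fixed base may be used. Nodes 1 and 2 are the sources, node 3 is the relay, and nodes 4 and 5 are the respective destinations. Node $i\in\{1,2,3\}$ sends $X_i\in\mathbb F^{m_i}$, and

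$$
Y_3=G_{31}X_1+G_{32}X_2,\qquad Y_j=G_{j1}X_1+G_{j2}X_2+G_{j3}X_3,\quad j=4,5. \tag{1}
$$

The eight matrices are arbitrary, fixed and known to all nodes. Thus (1) includes the shift-matrix model, its multi-antenna and parallel versions, and relays with common or separate noiseless links.

In a code of length $n$, source $i$ maps a uniform message of rate $R_i$ to $X_i^n$. The messages are independent. Node 4 estimates the first message from $Y_4^n$, and node 5 estimates the second from $Y_5^n$. The relay symbol $X_{3,t}$ is an arbitrary function of

- $Y_3^{t-1}$ for a *strictly causal* relay, as in [6];
- $Y_3^{t}$ for an *instantaneous* relay;
- $Y_3^{n}$ for a *noncausal* relay.

The capacity region $\mathcal C$ is the closure of the set of rate pairs attainable with vanishing average error probability.

We work with spaces of linear forms in $(x_1,x_2,x_3)$. Let $\mathsf X_i$ be the space of forms in $x_i$ alone, and let $\mathsf Y_j$ be spanned by the coordinates of the output $y_j$. For two spaces of forms, write

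$$d(\mathsf A|\mathsf B)=\dim(\mathsf A+\mathsf B)-\dim\mathsf B .$$

## III. Main results

Define

$$
\mathsf K_3=\mathsf X_3+\mathsf Y_3,\quad 
\mathsf K_1=\mathsf K_3\cap(\mathsf X_2+\mathsf Y_5),\quad 
\mathsf K_2=\mathsf K_3\cap(\mathsf X_1+\mathsf Y_4),\quad 
\mathsf K_0=\mathsf K_1\cap\mathsf K_2 .
$$

The space $\mathsf K_3$ describes everything the relay hears or sends. Its subspace $\mathsf K_1$ is the part that node 5 knows after decoding its own message, and $\mathsf K_2$ is the corresponding part for node 4.

We write subsets of $\{0,1,2,3\}$ as strings and put

$$\mathcal T=\{\emptyset,0,01,02,012,0123\},\quad \mathcal S_1=\{01,012,0123\},\quad \mathcal S_2=\{02,012,0123\}.$$

Let $\mathsf K_T=\sum_{j\in T}\mathsf K_j$ and $r(T)=\sum_{j\in T}r_j$. A vector $r=(r_0,r_1,r_2,r_3)\ge0$ is *admissible* if $r(0123)=m_3$ and $r(T)\le\kappa(\mathsf K_T)$ for all $T\in\mathcal T$, where

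$$
\kappa(\mathsf K)=\begin{cases}\dim(\mathsf K\cap\mathsf X_3)&\text{for a strictly causal relay},\\ d(\mathsf K|\mathsf Y_3)&\text{for an instantaneous or noncausal relay}.\end{cases}
$$

Introduce one more variable $x_3'\in\mathbb F^{m_3}$. For a form $\ell$ and a scalar $\lambda$, set

$$\ell'=\ell(x_1,0,x_3'),\qquad \ell^{[\lambda]}=\ell-\lambda\ell'.$$

These operations apply to spaces elementwise. For a set $\mathcal L$ of scalars, define

$$
\begin{aligned}
A_1&=\min_{S\in\mathcal S_1}\{d(\mathsf Y_4+\mathsf K_S|\mathsf X_2+\mathsf Y_5)-r(S\setminus01)\},\\
B_1&=\min_{T\in\mathcal T}\{d(\mathsf Y_4+\mathsf K_T|\mathsf X_2)-r(T)\},\\
C_1&=\min_{\lambda\in\mathcal L,\,S\in\mathcal S_1,\,T\in\mathcal T}\{d(\mathsf Y_4+\mathsf K_S'+\mathsf K_T^{[\lambda]}|\mathsf Y_5')-r(S\setminus01)-r(T)\},\\
F_1&=\min_{T\in\mathcal T}\{\dim(\mathsf Y_4+\mathsf K_T)-r(T)\}.
\end{aligned}\tag{2}
$$

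Define $A_2,B_2,C_2,F_2$ by interchanging $1\leftrightarrow2$ and $4\leftrightarrow5$ throughout, including in the definition of $\ell'$. Let $\mathcal R(\mathcal L)$ be the set of nonnegative pairs $(R_1,R_2)$ such that, for some admissible $r$,

$$
\begin{aligned}
R_1&\le B_1,\qquad R_2\le B_2,\\
R_1+R_2&\le\min\{A_1+F_2,\ A_2+F_1,\ C_1+C_2\},\\
2R_1+R_2&\le A_1+F_1+C_2,\\
R_1+2R_2&\le A_2+F_2+C_1.
\end{aligned}\tag{3}
$$

Each quantity in (2) is a minimum of affine functions of $r$. Hence $\mathcal R(\{0,1\})$ is a polygon described by a linear program whose size does not depend on the channel.

**Theorem 1.** *Consider the channel (1) with arbitrary matrices and any of the three types of relay. If $\mathbb F$ has characteristic two, then*

$$\mathcal C=\mathcal R(\{0,1\}).$$

*In any characteristic $p$, we have $\mathcal R(\mathbb F_p)\subseteq\mathcal C\subseteq\mathcal R(\{0,1\})$. The inner bound is achieved by Han–Kobayashi coding with an $\mathbb F_p$-linear relay.*

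*Proof.* Appendix A proves the inner bound and Appendix B proves the outer bound. They coincide when $p=2$. ∎

Instantaneous and noncausal relays have the same admissible vectors, which gives the following.

**Corollary 1.** *In characteristic two, allowing an instantaneous relay to see its future observations does not enlarge the capacity region of (1).*

**Remark 1.** A linear relay enforces $m_3$ parity checks per channel use on the forms in $\mathsf K_3$. Our scheme draws $r_j$ of them from $\mathsf K_j$. A check in $\mathsf K_1$ removes one dimension of interference at node 5. A check in $\mathsf K_2$ does so at node 4, and a check in $\mathsf K_0$ does both.

**Remark 2.** For a linear channel in the class of [6], the four spaces $\mathsf K_j$ coincide. The choice $r=(m_3,0,0,0)$ then gives the region of [6, Theorem 2] with uniform inputs, and the relay sends a linear hash of its observation.

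## IV. A channel of odd characteristic

Let $q$ be odd. Take $X_i=(V_i,W_i)\in\mathbb F^2\times\mathbb F$ for $i=1,2$, take $X_3\in\mathbb F$, and let

$$
Y_3=V_1+V_2,\qquad Y_4=(2V_1+V_2,\ W_1,\ X_3),\qquad Y_5=(V_2,\ W_1+W_2,\ X_3). \tag{4}
$$

This channel meets every assumption of [6, Theorem 2] except that node 5 cannot compute $Y_3$.

**Theorem 2.** *For every odd $q$ and each type of relay, the channel (4) has the following properties.*

1. *The pair $(2,3)$ lies in $\mathcal R(\{0,1\})$.*
2. *Codes with an $\mathbb F_p$-linear relay achieve sum rate at most $4$, whatever their encoders and decoders.*
3. *The sum capacity satisfies*

$$4<4+\frac1q\log\frac{2^{q-1}}{q}\le C_{\rm sum}\le\frac{54}{11}<5 .$$

*In particular, both inclusions in Theorem 1 are strict for this channel.*

*Proof.* 1) Here $\mathsf K_0=\mathsf K_1=\mathsf X_3$ and $\mathsf K_2=\mathsf K_3$. For $r=(0,0,1,0)$, formula (2) gives $(A_1,B_1,C_1,F_1)=(1,3,3,4)$ and $(A_2,B_2,C_2,F_2)=(1,3,2,4)$. Thus $(2,3)$ satisfies (3).

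2) Let $X_3^n=\Gamma Y_3^n$ with $\Gamma$ additive. Put $U_1=(W_1^n,\Gamma V_1^n)$ and $U_2=V_2^n$. Then $H(Y_4^n|X_1^n)=H(U_2)$ and $H(Y_5^n|X_2^n)=H(U_1)$, so

$$I(X_1^n;Y_4^n)+I(X_2^n;Y_5^n)\le H(Y_4^n|U_1)+H(Y_5^n|U_2).$$

The second entropy is at most $2n$. So is the first, because $X_3^n=\Gamma(2V_1^n+V_2^n)-\Gamma V_1^n$. Fano's inequality gives the claim.

3) Let a second subscript denote a coordinate. The relay sends $X_3=Y_{31}+Y_{32}^2$ with unit delay, which the destinations undo. Choose $W_1,V_{12},V_2,W_2$ independent and uniform, and put $V_{11}=W_1+V_{12}^2$. The vector $\Sigma=2V_1+V_2$ is uniform and independent of $X_1$, and

$$
\begin{aligned}
X_3&=\Sigma_1-W_1+\Sigma_2^2-2\Sigma_2V_{12}\\
&=V_{21}+W_1+V_{22}^2+2V_{22}V_{12}+2V_{12}^2 .
\end{aligned}
$$

The first expression is a bijection in $V_{12}$ unless $\Sigma_2=0$. The second is two-to-one in $V_{12}$ except at one point. Therefore

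$$H(X_3|\Sigma,W_1)=1-\tfrac1q,\qquad H(X_3|V_2,W_1)=1-\left(1-\tfrac1q\right)\log2 .$$

Also $Y_5$ is uniform on $\mathbb F^4$. Treating interference as noise achieves

$$
\begin{aligned}
I(X_1;Y_4)&=H(W_1,X_3|\Sigma)=2-\tfrac1q,\\
I(X_2;Y_5)&=4-H(W_1,X_3|V_2)=2+\left(1-\tfrac1q\right)\log2 .
\end{aligned}
$$

Their sum is the stated lower bound, and $2^{q-1}>q$ for $q\ge3$. The upper bound is proved in Appendix C. ∎

## V. Gaussian interference relay channel

Now let the matrices and signals in (1) be complex. Add independent $\mathcal{CN}(0,I)$ noise at nodes 3, 4 and 5, and limit the average power of each transmitting node to $P$. The DoF region $\mathcal D$ consists of the limits of $(R_1,R_2)/\log P$ along achievable pairs as $P\to\infty$. Define $\mathcal R(\mathcal L)$ using dimensions over $\mathbb C$.

**Theorem 3.** *For all antenna numbers, all complex matrices and each type of relay,*

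$$\mathcal R(\mathbb R)\subseteq\mathcal D\subseteq\mathcal R(\{0,1\}).$$

*For every choice of the six cross and relay matrices, the bounds coincide for Lebesgue-almost all direct matrices $(G_{41},G_{52})$.*

*Proof.* See Appendix D. ∎

**Corollary 2.** *Suppose that each source and destination has $M$ antennas, and that an instantaneous relay has $N_r$ receive and $N_t$ transmit antennas. For almost all matrices, $\mathcal D$ is given by $0\le d_1,d_2\le M$ and*

$$d_1+d_2\le M+\min\left\{M,\ N_r,\ N_t,\ \tfrac12\max(N_r,N_t)\right\}.$$

*Proof.* Liu, Tuninetti and Chung [15, Theorem 1] prove that this region is achievable and that $d_1+d_2\le M+\min\{M,N_r,N_t\}$. They obtain the last term only for linear relays. To prove it in general, we may assume $\max(N_r,N_t)\le2M$.

Taking $T=\emptyset$ in (2) gives $F_i\le M$. The space $\mathsf X_2+\mathsf Y_5$ has codimension $N_t$, so $S=0123$ gives $A_1\le N_t-r_2-r_3=r_0+r_1$. Likewise $A_2\le r_0+r_2$. By Theorem 3,

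$$2(d_1+d_2)\le2M+N_t+r_0 .$$

A form $\alpha y_3+\beta x_3$ lies in $\mathsf K_0$ exactly when

$$\beta=\alpha G_{31}G_{51}^{-1}G_{53}=\alpha G_{32}G_{42}^{-1}G_{43}.$$

The difference of these two matrix products has rank $\min(N_r,N_t)$ almost surely. Hence $r_0\le\dim\mathsf K_0\le(N_r-N_t)^+$, as required. ∎

**Remark 3.** Theorem 3 concerns fixed matrices as $P\to\infty$. It does not assert a gap to capacity that is uniform over the matrices.

## Appendix

### A. Achievability proof of Theorem 1

An $\mathbb F_q$-linear channel is also $\mathbb F_p$-linear. The correspondence $\ell\mapsto\operatorname{Tr}_{\mathbb F_q/\mathbb F_p}\circ\,\ell$ between forms respects sums, intersections, priming, and the operation $[\lambda]$ for $\lambda\in\mathbb F_p$. It multiplies all dimensions by $\log_pq$, as the change of rate units does. It therefore suffices to achieve $\mathcal R(\mathbb F)$ with an $\mathbb F$-linear relay.

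By continuity, take $r$ rational. Group the channel uses into blocks of length $N$, with all $n_j=Nr_j$ integers. For a space $\mathsf A$, let $\mathbf A$ be the direct sum of its $N$ copies within a block. Delete any redundant coordinates of $Y_3$.

*1) Linear relays.* The Han–Kobayashi theorem, in the form of [2], states that for any $p(u_1,x_1)p(u_2,x_2)$ an interference channel supports (3) with $A_1,B_1,C_1,F_1$ replaced by

$$I(X_1;Y_4|U_1,U_2),\quad I(X_1;Y_4|U_2),\quad I(X_1,U_2;Y_4|U_1),\quad I(X_1,U_2;Y_4), \tag{5}$$

and symmetrically for user 2.

A relay $x_3=\Gamma y_3$ produces an interference channel with matrices $M_{ji}=G_{ji}+G_{j3}\Gamma G_{3i}$. Take uniform inputs, $U_1=M_{51}X_1$ and $U_2=M_{42}X_2$. With $\sigma_1=\operatorname{rk}M_{51}$, the terms (5) become

$$
\begin{aligned}
\hat A_1&=\operatorname{rk}\begin{pmatrix}M_{41}\\M_{51}\end{pmatrix}-\sigma_1,&
\hat B_1&=\operatorname{rk}M_{41},\\
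\hat C_1&=\operatorname{rk}\begin{pmatrix}M_{41}&M_{42}\\M_{51}&0\end{pmatrix}-\sigma_1,&
\hat F_1&=\operatorname{rk}\begin{pmatrix}M_{41}&M_{42}\end{pmatrix}.
\end{aligned}
$$

Let $\Lambda\subseteq\mathbf K_3$ be spanned by the $Nm_3$ coordinates of $x_3-\Gamma y_3$. Eliminating $x_3$ and $x_3'$ gives the following identities, over any field of scalars:

$$
\begin{aligned}
\hat A_1+\sigma_1&=d(\mathbf Y_4+\mathbf Y_5+\Lambda|\mathbf X_2)-Nm_3,\\
\hat B_1&=d(\mathbf Y_4+\Lambda|\mathbf X_2)-Nm_3,\\
\hat C_1+\sigma_1&=\dim(\mathbf Y_4+\mathbf Y_5'+\Lambda+\Lambda')-2Nm_3,\\
\hat F_1&=\dim(\mathbf Y_4+\Lambda)-Nm_3 .
\end{aligned}\tag{6}
$$

A *list* $\Phi$ consists of $n_j$ forms $\phi_{jk}\in\mathbf K_j$ for each $j$. Suppose that $\Lambda$ is spanned by a list. Since $\mathsf K_1\subseteq\mathsf X_2+\mathsf Y_5$,

$$\sigma_1=d(\mathbf Y_5+\Lambda|\mathbf X_2)-Nm_3\le N\bar\sigma_1,\qquad \bar\sigma_1:=d(\mathsf Y_5|\mathsf X_2)-r(01). \tag{7}$$

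*2) Generation of the parity checks.*

**Lemma 1.** *There is a list $\Phi^g$ over $\mathbb F$ whose span makes the four right sides of (6) at least*

$$N(A_1+\bar\sigma_1),\quad NB_1,\quad N(C_1+\bar\sigma_1),\quad NF_1,$$

*up to an additive constant independent of $N$, and likewise for user 2. Here $\mathcal L=\mathbb F$.*

*Proof.* Draw the $\phi_{jk}$ independently and uniformly. Each expression in (6) involves a space $\mathbf Z+\sum_{i=1}^s\iota_i\Lambda$, where $s\in\{1,2\}$, $\iota_1\ell=\ell$ and $\iota_2\ell=\ell'$. For a tuple $L=(L_0,\dots,L_3)$ of subspaces of $\mathbb F^s$, put

$$\mathsf K(L)=\sum_j\sum_{v\in L_j}\Big(\sum_iv_i\iota_i\Big)\mathsf K_j,\qquad \mu=\max_L\Big\{\sum_jr_j\dim L_j-d(\mathsf K(L)|\mathsf Z)\Big\}.$$

Consider the linear map that sends a tuple $u$ of matrices $u_j\in\mathbb F^{n_j\times s}$ to

$$\sum_{j,k,i}u_j(k,i)\,\iota_i\phi_{jk}\pmod{\mathbf Z}.$$

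If $u_j$ has row space $L_j$ for each $j$, the sum is uniform on the direct sum of $N$ copies of $\mathsf K(L)$. So $u$ lies in the kernel with probability $q^{-Nd(\mathsf K(L)|\mathsf Z)}$. There are at most $q^{\sum_jn_j\dim L_j}$ such tuples $u$, and the number of tuples $L$ does not depend on $N$. The expected size of the kernel is therefore $O(q^{N\mu})$.

By Markov's inequality, some list has kernel dimension at most $N\mu+O(1)$ for all eight expressions at once. For this list,

$$\dim\Big(\mathbf Z+\sum_i\iota_i\Lambda\Big)-sNm_3\ge N\min_L\Big\{\dim(\mathsf Z+\mathsf K(L))-\sum_jr_j\dim L_j\Big\}-O(1). \tag{8}$$

It remains to identify the minimum. If $\mathsf K_i\subseteq\mathsf K_j$, replacing $L_i$ by $L_i+L_j$ leaves $\mathsf K(L)$ unchanged and does not increase the objective. We may thus assume $L_3\subseteq L_1\cap L_2$ and $L_1+L_2\subseteq L_0$.

For $s=1$, the set $\{j:L_j\ne0\}$ then belongs to $\mathcal T$. This gives the second and fourth claims. For the first claim, $\mathsf Z=\mathsf X_2+\mathsf Y_4+\mathsf Y_5$ contains $\mathsf K_1$, so the set may be taken in $\mathcal S_1$.

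For $s=2$, we have $\mathsf Z=\mathsf Y_4+\mathsf Y_5'\supseteq\mathsf K_1'$. We may therefore also assume that $L_0$ and $L_1$ contain $e=(0,1)$. Since $L_3\subseteq L_2$, at most one line other than $\langle e\rangle$ occurs among the $L_j$. Write it as $\langle(1,-\lambda)\rangle$, taking $\lambda=0$ if there is none. Set

$$S=\{j:e\in L_j\}\in\mathcal S_1,\qquad T=\{j:(1,-\lambda)\in L_j\}\in\mathcal T.$$

Then $\mathsf K(L)=\mathsf K_S'+\mathsf K_T^{[\lambda]}$ and $\sum_jr_j\dim L_j=r(S)+r(T)$. Since $\dim\mathsf Y_5'=d(\mathsf Y_5|\mathsf X_2)$, the third claim follows. ∎

*3) Causality.* Let $D$ denote a delay of one block, and extend the scalars to the field $\mathbb F((D))$ of Laurent series. A list can be written as $\alpha x_3-\beta y_3$ with $\alpha$ square. Call it *realizable* if $\alpha$ is invertible, $\Gamma=\alpha^{-1}\beta$ is a power series in $D$, and

- $\Gamma(0)=0$ in the strictly causal case;
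- $\Gamma(0)$ acts separately on the $N$ channel uses in the other two cases.

The relay can implement such a filter $\Gamma$.

**Lemma 2.** *A realizable list $\Phi^c$ exists for every sufficiently divisible $N$.*

*Proof.* We use Rado's theorem [22]: one can choose $k_j$ vectors from each subspace $E_j$, all linearly independent, if and only if $\sum_{j\in T}k_j\le\dim\sum_{j\in T}E_j$ for every $T$.

First consider an instantaneous or noncausal relay. The admissible vectors form the base polytope of the integer polymatroid $T\mapsto d(\mathsf K_T|\mathsf Y_3)$, since the constraints for $T\notin\mathcal T$ are redundant. This polytope has integer vertices [22]. At a vertex, Rado's theorem gives $m_3$ forms, with the required number from each $\mathsf K_j$, that are independent modulo $\mathsf Y_3$. These define a memoryless linear relay. Time sharing among vertices within the block gives $\Phi^c$.

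Now consider a strictly causal relay. Over $\mathbb F$, let $\mathbf P_j=\mathbf K_j\cap\mathbf X_3$ for $j=0,1,2$, and let $\mathbf P_+=(\mathbf K_1+\mathbf K_2)\cap\mathbf X_3$. Put

$$g=\big(n_0+n_1+n_2-\dim(\mathbf P_1+\mathbf P_2)\big)^+ .$$

Admissibility and $\mathbf P_1\cap\mathbf P_2=\mathbf P_0$ imply

$$g\le\min\{n_1,\ n_2,\ \dim\mathbf P_0-n_0,\ d(\mathbf P_+|\mathbf P_1+\mathbf P_2)\}.$$

By Rado's theorem, choose independent vectors, $n_0+g$ of them in $\mathbf P_0$, $n_1-g$ in $\mathbf P_1$ and $n_2-g$ in $\mathbf P_2$. Add vectors $w_1,\dots,w_g\in\mathbf P_+$ that are independent modulo $\mathbf P_1+\mathbf P_2$. Complete the collection to a basis of $\mathbf X_3$ with $n_3$ further vectors.

Pair each $w_k$ with a distinct vector $v_k$ among those chosen in $\mathbf P_0$, and write $w_k=w_{k1}+w_{k2}$ with $w_{ki}\in\mathbf K_i$. Replace the pair $v_k,w_k$ by

$$v_k+Dw_{k1}\in\mathbf K_1,\qquad v_k-Dw_{k2}\in\mathbf K_2 .$$

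The result is a list. The two new forms span the same space as $v_k+Dw_{k1}$ and $w_k$. Hence the span of the list has a polynomial basis that reduces at $D=0$ to a basis of $\mathbf X_3$. In that basis $\alpha(0)$ is invertible and $\beta(0)=0$, so the list is realizable. ∎

*4) The relay filter.* Take $\Phi=\Phi^c+D^k\Phi^g$. Matrix inversion is continuous in the $D$-adic topology. So for large $k$, the filter of $\Phi$ exists and agrees with that of $\Phi^c$ modulo $D$, and $\Phi$ is realizable.

Each dimension in (6) is a constant plus the rank of a matrix that depends linearly on the list. A minor that is nonzero at $\Phi^g$ becomes a nonzero polynomial in $\tau$ at $\Phi^c+\tau\Phi^g$, because its leading coefficient is its value at $\Phi^g$. It therefore vanishes at $\tau=D^k$ for only finitely many $k$.

Thus, for large $k$, the list $\Phi$ also satisfies the bounds of Lemma 1. By (6) and (7), the ranks over $\mathbb F((D))$ satisfy

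$$(\hat A_i,\hat B_i,\hat C_i,\hat F_i)\ge N(A_i,B_i,C_i,F_i)-O(1),\qquad i=1,2.$$

*5) Encoding and decoding.* The relay runs its filter for a frame of $b$ blocks and then resets. By the Smith normal form over $\mathbb F[[D]]$, a power-series matrix of rank $\nu$ induces on one frame a map of rank $b\nu-O(1)$ as $b\to\infty$. Successive frames form a memoryless interference channel, on which the sources and destinations use the code of step 1. Divide the rates by $bN$, and let $b\to\infty$ and then $N\to\infty$. This gives (3). ∎

### B. Converse proof of Theorem 1

Fix any code of length $n$. For a space $\mathsf A$, let $\mathsf A_t$ be the values of its forms at time $t$, and let $\mathsf A^t$ collect these values up to time $t$. Define

$$h(\mathsf A|\mathsf B)=\tfrac1nH(\mathsf A^n|\mathsf B^n),\qquad \delta(\mathsf A|\mathsf B)=d(\mathsf A|\mathsf B)-h(\mathsf A|\mathsf B),$$

omitting $\mathsf B$ when it is zero. The deficiency $\delta$ is nonnegative and obeys the chain rule, so it is nondecreasing in $\mathsf A$. Since $d(\mathsf A|\mathsf B)=d(\mathsf A|\mathsf A\cap\mathsf B)$,

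$$\delta(\mathsf A|\mathsf B)\ge\delta(\mathsf A|\mathsf A\cap\mathsf B). \tag{9}$$

*1) The deficiency due to the relay.*

**Lemma 3.** *There is a function $\rho$ on the subspaces of $\mathsf K_3$ such that $0\le\rho\le\kappa$, $\rho(\mathsf K_3)=m_3$, and both $\rho$ and $\delta-\rho$ are nondecreasing.*

*Proof.* For an instantaneous or noncausal relay, take $\rho(\mathsf K)=\delta(\mathsf K|\mathsf K\cap\mathsf Y_3)$. Then $0\le\rho\le\kappa$, and $\delta(\mathsf K)-\rho(\mathsf K)=\delta(\mathsf K\cap\mathsf Y_3)$ is nondecreasing. For $\mathsf K\subseteq\tilde{\mathsf K}$, inequality (9) gives

$$\rho(\tilde{\mathsf K})\ge\delta(\mathsf K|\tilde{\mathsf K}\cap\mathsf Y_3)\ge\rho(\mathsf K).$$

Finally, $\rho(\mathsf K_3)=m_3$ because $Y_3^n$ determines $X_3^n$.

For a strictly causal relay, write $\mathsf P=\mathsf K\cap\mathsf X_3$ and take

$$\rho(\mathsf K)=\frac1n\sum_t\big[\dim\mathsf P-H(\mathsf P_t|\mathsf K^{t-1})\big].$$

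Again $0\le\rho\le\kappa$, and $\rho(\mathsf K_3)=m_3$ by causality. The chain rule gives

$$\delta(\mathsf K)-\rho(\mathsf K)=\frac1n\sum_t\big[d(\mathsf K|\mathsf P)-H(\mathsf K_t|\mathsf P_t,\mathsf K^{t-1})\big].$$

For $\mathsf K\subseteq\tilde{\mathsf K}$ and $\tilde{\mathsf P}=\tilde{\mathsf K}\cap\mathsf X_3$, we have

$$
\begin{aligned}
H(\tilde{\mathsf P}_t|\tilde{\mathsf K}^{t-1})&\le H(\mathsf P_t|\mathsf K^{t-1})+d(\tilde{\mathsf P}|\mathsf P),\\
H(\tilde{\mathsf K}_t|\tilde{\mathsf P}_t,\tilde{\mathsf K}^{t-1})&\le H(\mathsf K_t|\mathsf P_t,\mathsf K^{t-1})+d(\tilde{\mathsf K}|\mathsf K+\tilde{\mathsf P}).
\end{aligned}
$$

The last dimension equals $d(\tilde{\mathsf K}|\tilde{\mathsf P})-d(\mathsf K|\mathsf P)$, because $\mathsf K\cap\tilde{\mathsf P}=\mathsf P$. Both monotonicity claims follow. ∎

Together, Lemma 3 and (9) give

$$\delta(\mathsf K|\mathsf B)\ge\rho(\mathsf K)-\rho(\mathsf K\cap\mathsf B),\qquad \mathsf K\subseteq\mathsf K_3. \tag{10}$$

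*2) Choice of $r$.* Write $\rho_T=\rho(\mathsf K_T)$ and set

$$r_0=\rho_0,\quad r_1=\rho_{01}-\rho_0,\quad r_2=\min\{\rho_{02}-\rho_0,\ \rho_{012}-\rho_{01}\},\quad r_3=m_3-r(012).$$

Then $r\ge0$ and $r(T)\le\rho_T$ for all $T\in\mathcal T$. Hence $r$ is admissible.

Suppose that no form in $\mathsf B$ involves $x_3$. Then $\mathsf K_T\cap\mathsf B\subseteq\mathsf Y_3$, so $\kappa$ and $\rho$ vanish on this intersection. By (10), $\delta(\mathsf A+\mathsf K_T|\mathsf B)\ge\delta(\mathsf K_T|\mathsf B)\ge r(T)$ for every $\mathsf A$. Therefore

$$h(\mathsf A|\mathsf B)\le d(\mathsf A+\mathsf K_T|\mathsf B)-r(T),\qquad T\in\mathcal T. \tag{11}$$

This argument also allows $\mathsf B$ to involve additional jointly distributed $\mathbb F$-valued variables.

Next, $r(01)=\rho_{01}$, so (10) gives $\delta(\mathsf K_S|\mathsf K_1)\ge r(S\setminus01)$ for $S\in\mathcal S_1$. Since $\mathsf K_S\cap(\mathsf X_2+\mathsf Y_5)=\mathsf K_1$, inequality (9) yields

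$$h(\mathsf A|\mathsf X_2+\mathsf Y_5)\le d(\mathsf A+\mathsf K_S|\mathsf X_2+\mathsf Y_5)-r(S\setminus01),\qquad S\in\mathcal S_1. \tag{12}$$

For the version of (12) with the users interchanged, we need $\delta(\mathsf K_S|\mathsf K_2)\ge r(S\setminus02)$ for $S\in\mathcal S_2$. If $r(02)=\rho_{02}$, the same argument applies. Otherwise $r(012)=\rho_{012}$, and (10) gives

$$\delta(\mathsf K_{012}|\mathsf K_2)=\delta(\mathsf K_1|\mathsf K_2)\ge r_1,\qquad \delta(\mathsf K_3|\mathsf K_{012})\ge r_3 .$$

The chain rule gives the required bound in this case as well.

*3) Four inequalities for each user.* Let

$$I_1=\tfrac1nI(X_1^n;Y_4^n),\quad I_2=\tfrac1nI(X_2^n;Y_5^n),\quad s_1=h(\mathsf Y_5|\mathsf X_2),\quad s_2=h(\mathsf Y_4|\mathsf X_1).$$

We claim that, with $\mathcal L=\{0,1\}$,

$$I_1+s_2\le F_1,\qquad I_1\le B_1,\qquad I_1-s_1\le A_1,\qquad I_1-s_1+s_2\le C_1. \tag{13}$$

We have $I_1+s_2=h(\mathsf Y_4)$, and independence of the sources gives $I_1\le h(\mathsf Y_4|\mathsf X_2)$. So (11) proves the first two inequalities. It also follows that $I_1-s_1\le h(\mathsf Y_4|\mathsf X_2+\mathsf Y_5)$, so (12) proves the third.

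For the fourth, fix $S\in\mathcal S_1$ and $T\in\mathcal T$. We bound $h(\mathsf Y_4)-s_1$ in two ways.

*The term $\lambda=0$.* Let $\bar X_2^n$ be a copy of $X_2^n$ that is independent of $(X_1^n,X_2^n)$. Let $\bar X_3^n$ be the relay's response to $(X_1^n,\bar X_2^n)$, and write $\bar\ell=\ell(x_1,\bar x_2,\bar x_3)$. The barred system has the same law as the original one. With $\mathsf B=\bar{\mathsf X}_2+\bar{\mathsf Y}_5+\bar{\mathsf K}_S$,

$$
\begin{aligned}
h(\mathsf Y_4)-s_1&=h(\mathsf Y_4|\bar{\mathsf X}_2)-h(\bar{\mathsf Y}_5|\bar{\mathsf X}_2)\\
&\le h(\bar{\mathsf K}_S|\bar{\mathsf X}_2+\bar{\mathsf Y}_5)+h(\mathsf Y_4|\mathsf B)\\
&\overset{(a)}{\le} d(\mathsf Y_4+\bar{\mathsf K}_S+\mathsf K_T|\bar{\mathsf X}_2+\bar{\mathsf Y}_5)-r(S\setminus01)-r(T).
\end{aligned}
$$

Step $(a)$ applies (12) to the barred system and (11) to the original one. Set $\bar x_2=0$ and rename $\bar x_3$ as $x_3'$. The last dimension is then $d(\mathsf Y_4+\mathsf K_S'+\mathsf K_T^{[0]}|\mathsf Y_5')$.

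*The term $\lambda=1$.* Let $\mathsf W=\mathsf Y_4\cap(\mathsf X_1+\mathsf K_T)$. The variable $\mathsf W^n$ is a function of the independent codewords $X_1^n$ and $X_2^n$. Hence $h(\mathsf W)\le h(\mathsf W|\mathsf X_1)+h(\mathsf W|\mathsf X_2)$. By (11) and (12),

$$
\begin{aligned}
h(\mathsf Y_4)-s_1&\le d(\mathsf Y_4|\mathsf W)+h(\mathsf W|\mathsf X_1)+h(\mathsf W|\mathsf X_2+\mathsf Y_5)\\
&\le d(\mathsf Y_4|\mathsf W)+d(\mathsf K_T|\mathsf X_1)+d(\mathsf W+\mathsf K_S|\mathsf X_2+\mathsf Y_5)-r(S\setminus01)-r(T).
\end{aligned}\tag{14}
$$

To identify these dimensions, split the space of all forms as a direct sum of the forms in $(x_1,x_3')$ and the forms in $(x_2,x_3-x_3')$. The components of $\ell$ are $\ell'$ and $\ell^{[1]}$. Project $\mathsf Y_4+\mathsf K_S'+\mathsf K_T^{[1]}+\mathsf Y_5'$ onto the second summand. The image has dimension

$$d(\mathsf Y_4+\mathsf K_T|\mathsf X_1)=d(\mathsf Y_4|\mathsf W)+d(\mathsf K_T|\mathsf X_1).$$

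A form $\ell\in\mathsf Y_4$ has $\ell^{[1]}\in\mathsf K_T^{[1]}$ exactly when $\ell\in\mathsf W$. So the kernel is $\mathsf W'+\mathsf K_S'+\mathsf Y_5'$, whose dimension modulo $\mathsf Y_5'$ is $d(\mathsf W+\mathsf K_S|\mathsf X_2+\mathsf Y_5)$. The three dimensions in (14) thus add up to $d(\mathsf Y_4+\mathsf K_S'+\mathsf K_T^{[1]}|\mathsf Y_5')$. This proves (13).

*4) Conclusion.* The inequalities (13) also hold with the users interchanged. In each combination on the right side of (3), the terms $s_1$ and $s_2$ cancel. For example,

$$2I_1+I_2=(I_1-s_1)+(I_1+s_2)+(I_2-s_2+s_1)\le A_1+F_1+C_2 .$$

Hence $(I_1,I_2)\in\mathcal R(\{0,1\})$. This region is closed, and it is preserved under decreasing either nonnegative coordinate. Fano's inequality completes the proof. ∎

### C. Converse proof of Theorem 2

Katz and Tao [23, Theorem 1.1] proved the following. If $a$, $b$ and $a+b$ each take at most $K$ values on a finite set of pairs $(a,b)$ in an abelian group, then $a-b$ takes at most $K^{11/6}$ values on that set.

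Let $\xi,\eta,\Omega$ be finite-valued random variables, with $\xi,\eta$ in such a group. Apply the theorem to the pairs $(\xi^k,-\eta^k)$ for which $(\xi^k,\eta^k)$ is strongly jointly typical with a fixed typical sequence for $\Omega$. Letting $k\to\infty$ gives

$$H(\xi+\eta|\Omega)\le\tfrac{11}{6}\max\{H(\xi|\Omega),H(\eta|\Omega),H(\xi-\eta|\Omega)\}. \tag{15}$$

Fix a code for (4), and let $h$ denote the entropy of length-$n$ sequences divided by $n$. Put $\Omega=(W_1,X_3)$ and

$$\gamma=h(V_2)\le2,\quad w=h(X_3)\le1,\quad c=h(V_2|\Omega),\quad s=h(2V_1+V_2|\Omega)\le2,\quad z=c+2-\gamma\ge c.$$

From the channel law, $I_1=s+h(\Omega)-\gamma$ and $I_2\le\gamma+1+w-h(\Omega|V_2)$. Adding these gives

$$I_1+I_2\le1+w+\gamma+s-c\le4+s-z .$$

Since $Y_3^n$ determines $X_3^n$, we have $h(Y_3|\Omega)\le2-w$. Since the sources are independent, $c\ge h(V_2|V_1,\Omega)\ge\gamma-w$. It follows that $h(Y_3|\Omega)\le z$ and

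$$h(V_1|\Omega)=h(V_2,Y_3|\Omega)-h(V_2|V_1,\Omega)\le(c+2-w)-(\gamma-w)=z .$$

Now (15) with $\xi=Y_3^n$ and $\eta=V_1^n$ gives $s\le\frac{11}6z$. Hence $I_1+I_2\le4+\frac5{11}s\le\frac{54}{11}$, and Fano's inequality gives the bound. ∎

### D. Proof of Theorem 3

For the two bounds, regard the channel as a real channel of twice the dimensions. This is the restriction of scalars used at the start of Appendix A, now from $\mathbb C$ to $\mathbb R$.

*1) Inner bound.* Lemma 1 holds over $\mathbb R$, with a dimension count in place of the probability estimate. Partition the tuples $u$ into finitely many semialgebraic classes according to the values of $\dim L_j$ and $d(\mathsf K(L)|\mathsf Z)$. A class has dimension at most $\sum_jn_j\dim L_j+4$, since each $L_j$ depends on at most one real parameter. For each $u$ in the class, the lists having $u$ in their kernel form a subspace of codimension $Nd(\mathsf K(L)|\mathsf Z)$. By the fiber dimension theorem, almost every list has a kernel of dimension at most $N\mu+4$. This gives (8).

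The construction of the filter and its restriction to frames are valid over any field. Fix a frame length, and let the sources use a small constant fraction of their power, so that the relay meets its constraint for large $P$. The frames form a Gaussian interference channel whose matrices and nonsingular noise covariances do not depend on $P$.

Choose white Gaussian inputs, $U_1=M_{51}X_1$ and $U_2=M_{42}X_2$. Each term in (5) equals the corresponding rank expression times $\frac12\log P$, up to $O(1)$. Hence $\mathcal R(\mathbb R)\subseteq\mathcal D$.

*2) Outer bound.* We first make the relay deterministic by simulating its noise with a randomized quantizer, as in [24]. Normalize the real noise variance to one. A standard Gaussian is a mixture of uniform laws on $[-\Delta/2,\Delta/2]$, where $\Delta/2$ has the $\chi_3$ distribution. For each coordinate $y$ of the relay's noiseless observation, replace the noisy observation by

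$$\Delta\left(\lfloor y/\Delta+\omega\rfloor-\omega+\tfrac12\right),$$

with $\omega$ uniform on $[0,1]$ and a fresh independent pair $(\Delta,\omega)$ each time. The joint law of the messages and outputs is unchanged.

Let $\Theta$ collect all pairs $(\Delta,\omega)$. It is independent of the messages, and given $\Theta$, the sequence $X_3^n$ is a function of $(X_1^n,X_2^n)$. Let $J$ collect the offsets

$$\lfloor y/\Delta+\omega\rfloor-\big\lfloor\lfloor y\rfloor/\Delta+\omega\big\rfloor .$$

Each relay observation is determined by $\lfloor y\rfloor$, $J$ and $\Theta$. Also $H(J|\Theta)=O(n)$, because $\mathbb E\log(2+1/\Delta)<\infty$. Here and below, the constants depend only on the matrices.

The proof in Appendix B needs only finitely many spaces. Fix a finite set of forms that contains a basis of each of them and all noiseless output coordinates. Let $\mathsf A_t$ now denote the integer parts, at time $t$, of the forms in this set that lie in $\mathsf A$. Then:

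- If $\mathsf A\subseteq\mathsf B$, then $\mathsf B_t$ determines $\mathsf A_t$.
- Given $\mathsf A_t$ and $\mathsf B_t$, the variable $(\mathsf A+\mathsf B)_t$ takes boundedly many values.
- By the power constraints, $\sum_tH(\mathsf A_t|\mathsf B_t)\le d(\mathsf A|\mathsf B)\frac n2\log P+O(n)$.

Condition all entropies on $\Theta$ and normalize them by $\frac n2\log P$. These three facts give (9), and the bounds and monotonicity in Lemma 3, with errors $O(1/\log P)$.

The identity $\rho(\mathsf K_3)=m_3$ holds with the same error. In the strictly causal case,

$$\sum_tH(\mathsf X_{3,t}|\mathsf K_3^{t-1},\Theta)\le\sum_tI(\mathsf K_{3,t};J|\mathsf K_3^{t-1},\Theta)\le H(J|\Theta).$$

In the other cases, $H(\mathsf X_3^n|\mathsf Y_3^n,\Theta)\le H(J|\Theta)$. Thus (11), (12) and the admissibility constraints hold up to $O(1/\log P)$.

After the integer part of the noiseless output is subtracted, $Y_4$ is a bounded signal in independent Gaussian noise. Consequently

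$$I(X_1^n;Y_4^n)\le I(X_1^n;\mathsf Y_4^n|\Theta)+O(n),$$

and likewise for user 2.

Now repeat steps 3 and 4 of Appendix B for the quantized outputs, using the same $\Theta$ in the barred system. In these steps, condition on the exact codewords wherever $\mathsf X_1$, $\mathsf X_2$ or $\bar{\mathsf X}_2$ is a condition. This preserves the independence arguments and can only decrease the left sides of (11) and (12). We obtain (3) up to $O(1/\log P)$. Fano's inequality and a convergent subsequence of the vectors $r$ give $\mathcal D\subseteq\mathcal R(\{0,1\})$.

*3) Coincidence of the bounds.* Return to dimensions over $\mathbb C$. The spaces $\mathsf K_j$ and $\mathsf Y_5'$ do not depend on the direct matrices. Fix $S$ and $T$, and let $\nu(\lambda,G_{41})$ be the dimension of the common zero set of

$$\mathsf Y_4+\mathsf Y_5'+\mathsf K_S'+\mathsf K_T^{[\lambda]}.$$

For $\lambda\ne0,1$, substitute $\xi=(1-\lambda)x_1$, $u=(1-\lambda)x_3'$ and $v=x_3-\lambda x_3'$. The last three spaces impose the equations

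$$\ell(\xi,0,u)=0\quad(\ell\in\mathsf Y_5+\mathsf K_S),\qquad \ell(\xi,x_2,v)=0\quad(\ell\in\mathsf K_T).$$

These define a space $E$ that depends on neither $\lambda$ nor $G_{41}$. The number $\nu$ is the nullity on $E$ of the map

$$\frac1{1-\lambda}G_{41}\xi+G_{42}x_2+G_{43}v+\frac\lambda{1-\lambda}G_{43}u .$$

As $G_{41}$ varies, this map ranges over all linear extensions to $E$ of its restriction to $E_0=E\cap\{\xi=0\}$. The space $E_0$ is the product of a space of vectors $u$ and a space of vectors $(x_2,v)$. Rescaling $u$ therefore shows that the rank on $E_0$ does not depend on $\lambda$. It follows that $\nu^*=\min_{G_{41}}\nu(\lambda,G_{41})$ is the same for all $\lambda\ne0,1$.

For each such $\lambda$, the matrices $G_{41}$ with $\nu>\nu^*$ form a proper complex algebraic set, which has real codimension at least two. The union of these sets over real $\lambda\ne0,1$ is semialgebraic of real codimension at least one, so it has measure zero.

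Outside this union, $\nu(\lambda,G_{41})=\nu^*$ for all real $\lambda\ne0,1$. Semicontinuity of rank then gives $\nu(0,G_{41})\ge\nu^*$. So in the minimum defining $C_1$, the term with $\lambda=0$ is no larger than any term with real $\lambda\ne0,1$. Apply this to the finitely many pairs $(S,T)$, and symmetrically to $C_2$ and $G_{52}$. We conclude that $\mathcal R(\mathbb R)=\mathcal R(\{0,1\})$ for almost all direct matrices. ∎
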